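\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fs}{\mathcal F_{\mathrm{simplex}}}
\newcommand{\Fb}{\mathcal F_{\mathrm{ball}}}

\begin{document}

\title{\bf Gradient Pass Complexity for Losses without Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{FLS23} study risk minimization when losses have only a $p$-th moment. They propose gradient methods that weight the samples according to their losses, so that an iteration costs about as much as a plain gradient step in any dimension. We determine how many iterations a method of this kind needs in order to be statistically optimal. One \emph{pass} reveals all $n$ losses at one point and one weighted sum of the $n$ gradients, and the points and weights may be chosen in any adaptive way. For linear losses in dimension $d$, a single pass suffices under light tails. Under a moment of order $p\in(1,2]$ and at confidence $1-e^{-L}$, we show that the number of passes is $\Theta(\min\{d,L+\log d\})$ on the simplex and $\Theta(\min\{d,\lceil L/\log(2+d/L)\rceil\})$ on the Euclidean ball. On the ball, the error of every method with fewer than $d$ passes has polynomial tails. The factor $\log d$ is needed already at constant confidence, and in general it cannot be amortized over a long run. The same bounds give the matrix--vector complexity of heavy-tailed mean estimation. The lower bounds rest on the fact that $O(T)$ outliers can imitate the whole sample in any $T$ weighted sums.
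\end{abstract}

\section{Introduction}

Sample averages are unreliable under heavy tails, and there are now many estimators that repair them. When the object being averaged is a gradient, these estimators usually inspect the individual gradients. Automatic differentiation provides something weaker. A forward evaluation returns the loss of every sample, while a backward evaluation returns only one weighted sum of gradients. This paper asks how much robustness can be obtained from these two operations.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$, and let $\mathcal F=\{f_w:w\in\mathcal W\}$ with $\mathcal W\subset\R^d$. We take $f_w(x)$ to be defined and differentiable for all $w\in\R^d$. Write $m_w=\E f_w(X)$ and $m^*=\inf_{w\in\mathcal W}m_w$. Our only assumption on the distribution is
\begin{equation}\label{eq:moment}
\sup_{w\in\mathcal W}\E|f_w(X)|^p\le 1,\qquad 1<p\le2 .
\end{equation}
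Throughout, $r=(p-1)/p$ and $L=\log(1/\delta)$.

\citet{FLS23} make two contributions in this setting. The first is statistical. They bound the excess risk of the minimizer of Catoni's risk estimate. For a finite class, their Theorem 3.1 gives the order $(\log(|\mathcal F|/\delta)/n)^r$ with probability $1-\delta$. The second is computational. In place of a robust estimate of each coordinate of the gradient (their Algorithm 1), they use a weighted gradient whose weights are computed from the losses (their Algorithms 2 and 3). They call this approach \emph{parameter dimension-free}, because its cost relative to plain gradient descent does not grow with $d$. Its guarantee concerns approximate stationary points of the estimated risk. One would like to join the two contributions, by finding weights that give the optimal excess risk at a dimension-free relative cost. We show that this is impossible, and we determine the cost that is unavoidable.

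\vspace{2mm}
\noindent\textbf{Generic Method}.
A \emph{loss-weighted method with $T$ passes} sees the sample only as follows. For $t=1,\dots,T$:
\begin{itemize}
\item[1.] it chooses $w^{(t)}\in\R^d$ and receives the losses $f_{w^{(t)}}(X_1),\dots,f_{w^{(t)}}(X_n)$;
\item[2.] it then chooses $\nu^{(t)}\in\R^n$ and receives $\sum_{i=1}^n\nu_i^{(t)}\nabla f_{w^{(t)}}(X_i)$.
\end{itemize}
It finally returns $\tilde w\in\mathcal W$. Every choice is a Borel function of the earlier answers and of an independent random seed. The answers are exact, the weights may be negative, and memory and computation are unlimited. The method knows $\mathcal F,n,p$ and $\delta$. The best accuracy attainable with $T$ passes is
\[
\mathcal R_T(\mathcal F,\delta)=\inf\big\{\epsilon:\ \text{some such method has }\Pp(m_{\tilde w}-m^*>\epsilon)\le\delta\text{ for every law satisfying \eqref{eq:moment}}\big\}.
\]
Algorithms 2 and 3 of \citet{FLS23} use one pass per iteration. So do gradient descent on a truncated loss and the descent methods of \citet{LLM20} and \citet{MM21}.

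Our basic examples are the linear losses $f_w(x)=\ip wx$, with $\mathcal W$ the probability simplex ($\Fs$) or the Euclidean unit ball ($\Fb$). Here one pass with equal weights reveals the entire empirical risk function. Any further pass is therefore a cost of robustness. Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
\hline\hline
 & Rate with unrestricted access & Error caused by few passes & Passes needed for that rate\\
\hline
Simplex & $(\log(d/\delta)/n)^r$ & $(T/n)^r\,d^{\Theta(1/T)}$ at constant $\delta$ & $\Theta(\min\{d,\log(d/\delta)\})$\\
\hline
Ball & $((d+L)/n)^r$ & $(T/n)^r\,\delta^{-\Theta(1/T)}$ & $\Theta\big(\min\big\{d,\big\lceil\frac{L}{\log(2+d/L)}\big\rceil\big\}\big)$\\
\hline\hline
\end{tabular}
\caption{Summary of results. The rates in the second column are known. The ranges of validity of the third column are given in Sections~\ref{sec:lower} and \ref{sec:upper}. The last column is Theorem~\ref{thm:passes}.}\label{tab:summary}
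\end{table}

\noindent\textbf{Literature Review}.
Minimization of Catoni's estimate \citep{Cat12} over a class was introduced by \citet{BJL15}, and coordinate-wise robust gradients were analyzed by \citet{HI19}. For linear losses the problem is close to mean estimation. Its optimal rate on the line is given in \citet{BCL13} and \citet{DLLO16}. In the Euclidean norm it is due to \citet{LM19} for $p=2$ and to \citet{CTBJ22} for $p<2$. These multivariate estimators, and the fast algorithm of \citet{DL22}, form order $L$ block means. The estimator of \citet{CTBJ22} also discards observations according to their individual distances from a pilot estimate. The lower bounds in this literature limit accuracy as a function of the sample size, and do not say how many weighted sums have to be formed. Oracle lower bounds for heavy-tailed stochastic optimization, such as those of \citet{ZL26}, count noisy gradients. They do not cover queries that combine the whole sample.

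A second line of work studies algorithms that access a matrix through matrix--vector products \citep{SWYZ19}. The closest results to ours are the lower bounds for finding a spike planted in a Gaussian matrix \citep{SER18,KW23} and the confidence-dependent lower bounds for trace estimation \citep{JPWZ21}. From \citet{SER18} we take the likelihood calculation for adaptive queries, and the idea of restricting it to the event that the queries are not yet aligned with the spike. The new difficulty is that our spike consists of i.i.d.\ outliers that obey a moment bound, while the method may probe any combination of rows. We know of no earlier lower bound on the number of products needed for heavy-tailed mean estimation or risk minimization, even when $p=2$.

\vspace{2mm}
\noindent\textbf{Technical Overview}.
Start with a Gaussian sample and move every observation by $-a$, where $a$ is a unit vector. Then add rare outliers in the direction $+a$. They are so rare that they hardly affect the mean, and the risk minimizer changes. By Carath\'eodory's theorem, however, for any $T$ weight vectors there is a configuration of $O(T)$ outliers that cancels the shift in all $T$ weighted sums. We use this to bound the likelihood ratio of the answers from below \emph{pointwise}, so adaptivity costs nothing in the proof.

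The individual losses can still expose the outliers, but only at query points correlated with $a$. On the ball, fewer than $d$ points always miss some direction. On the simplex, every coordinate has its own chance to produce a cancelling configuration, and this gives a lower bound at constant confidence.

For the upper bound on the ball, each pass truncates one block of the sample according to its losses at a single random point. The resulting block mean is inaccurate only with polynomially small probability. A perceptron argument multiplies these probabilities over the blocks, uniformly over all directions. This saves a factor $\log(2+d/L)$ over the usual number of blocks.

\vspace{2mm}
\noindent\textbf{Notations}.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_U$ for the orthogonal projection on $U$, $\one$ for the all-ones vector, and $e_j$ for the coordinate vectors. The letter $g$ denotes a standard Gaussian vector in $\R^d$, and $\Gamma$ a matrix of independent standard Gaussian entries. Implicit constants may depend on $p$.

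\vspace{2mm}
\noindent\textbf{Organization}.
Section~\ref{sec:hide} contains the likelihood ratio bound. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} matches them. Section~\ref{sec:examples} treats least squares and a problem in which the overhead recurs at every step. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Hiding Outliers from Linear Queries}\label{sec:hide}

Fix integers $H\ge4$ and $k\ge2$. The size of an outlier is a random variable $\xi$ with
\begin{equation}\label{eq:xi}
\Pp(\xi=j)=H^{-5}\quad(j=1,\dots,H),\qquad \Pp(\xi=0)=1-H^{-4}.
\end{equation}
Then $\E\xi^s\le H^{s-4}$ for $s>0$. In particular,
\begin{equation}\label{eq:kappa}
\kappa:=1-\E\xi\ge\tfrac{63}{64},\qquad \sigma^2:=\E(\xi-1)^2\le\tfrac{17}{16},\qquad \E(\xi-1)^4\le2 .
\end{equation}
The first lemma says that a sparse vector of outliers can imitate the vector $\one$.

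\begin{lemma}\label{lem:imitate}
Let $N\le kH$, let $U\subset\R^N$ be a subspace of dimension at most $k-1$, and let $z\in\R^N$. There is $y\in\{0,\dots,H\}^N$ with at most $2k$ nonzero coordinates such that
\[
\ip z{y-\one}-\frac12\|P_U(y-\one)\|^2-\frac1{2H^2}\|y-\one\|^2\ge-\frac{5k}8 .
\]
\end{lemma}

A \emph{query procedure} accesses a matrix $G\in\R^{N\times d}$ through a bounded number of left queries $u\mapsto G^\top u$ and right queries $v\mapsto Gv$. Each query, and the decision to stop, is a Borel function of the earlier answers. The \emph{transcript} is the list of answers. We write $U\subset\R^N$ and $V\subset\R^d$ for the spans of the left and right queries that were made. Both are determined by the transcript.

\begin{theorem}\label{thm:hide}
Let $N\le kH$, let $M\in\R^{N\times d}$, and let $a\in\R^d$ be a unit vector. Let $\boldsymbol\xi\in\R^N$ have i.i.d.\ coordinates with law \eqref{eq:xi}, independent of $\Gamma$. Consider the two laws
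\[
\Q_0:\ G=M+\Gamma,\qquad\qquad \Q_a:\ G=M+\Gamma+(\boldsymbol\xi-\one)a^\top .
\]
For every query procedure with at most $k-1$ left queries, and every event $E$ determined by its transcript,
\[
\Q_a(E)\ge H^{-11k}\,\Q_0\big(E\cap\{\|P_Va\|\le1/H\}\big).
\]
\end{theorem}

\begin{remark}
The row means under the two laws differ by $\kappa a$. With full access to $N=kH$ rows, the laws can be distinguished with error probability $e^{-\Omega(kH)}$. If the right queries miss $a$, then $k-1$ weighted sums achieve no better than $e^{-O(k\log H)}$. All of our lower bounds come from this gap between $H$ and $\log H$.
\end{remark}

\section{Bounding $m_{\tilde w}-m^*$ from Below}\label{sec:lower}

To apply Theorem~\ref{thm:hide}, we set most observations to zero and rescale the others, as in the univariate lower bound of \citet{DLLO16}. The probability that an observation is kept is
\begin{equation}\label{eq:eta}
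\eta=\min\Big\{1,\frac{kH}{8n}\Big\}.
\end{equation}

\subsection{The Simplex}

A linear risk on the simplex is minimized at a vertex. Theorem 3.1 of \citet{FLS23}, applied to the $d$ vertices, therefore gives excess risk $O((\log(d/\delta)/n)^r)$. Methods with few passes are much less accurate.

\begin{theorem}\label{thm:simplex}
Let $T\ge1$, $k\ge T+1$ and $H\ge4$ be integers, and define $\eta$ by \eqref{eq:eta}.
\begin{itemize}
\item[(a)] If $d\ge H^{14k}$, then $\mathcal R_T(\Fs,3/4)\ge\eta^r/3$.
\item[(b)] If $\delta\le H^{-14k}$ and $d>2TH^2$, then $\mathcal R_T(\Fs,\delta)\ge\eta^r/10$.
\end{itemize}
In particular, if $d\ge4^{14(T+1)}$, then
\[
\mathcal R_T(\Fs,3/4)\ge\frac13\min\Big\{1,\ \frac{T+1}{16n}\,d^{\frac1{14(T+1)}}\Big\}^r .
\]
\end{theorem}

Thus, with any fixed number of passes, the logarithm of the class size is replaced by a power of it. This holds even if the method only has to succeed with probability $1/4$.

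\begin{remark}\label{rmk:norm}
Approximate per-sample gradient norms do not help in (a). In the hard instance, with probability close to one, all nonzero gradients have the same deterministic norm up to relative error $d^{-1/4}$. Part (a) therefore remains true if the method is also given these norms to that worst-case accuracy.
\end{remark}

\subsection{The Euclidean Ball}

\begin{theorem}\label{thm:ball}
If $1\le T\le d-1$ and $\delta\le4^{-14(T+1)}$, then
\[
\mathcal R_T(\Fb,\delta)\ge\frac1{20}\min\Big\{1,\ \frac{T+1}{16n}\,\delta^{-\frac1{14(T+1)}}\Big\}^r .
\]
\end{theorem}

\begin{remark}
The range of $T$ cannot be enlarged. The losses at $e_1,\dots,e_d$ reveal the sample, so $d$ passes permit logarithmic dependence on $1/\delta$. With $d-1$ passes the dependence is polynomial, as it is for the sample mean.
\end{remark}

\section{Matching the Lower Bounds}\label{sec:upper}

In this section $1\le T\le n$, $\mu=\E X$, and $I_1,\dots,I_T$ are disjoint sets of $b=\lfloor n/T\rfloor$ indices. Both methods estimate $\mu$ by some $\hat\mu$ and return a minimizer $\tilde w$ of $\ip w{\hat\mu}$ over $\mathcal W$. The excess risk is then at most $2\|\hat\mu-\mu\|_\infty$ on the simplex and $2\|\hat\mu-\mu\|$ on the ball.

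\subsection{Two Methods}

On the simplex, the classical median of means suffices; see \citet{BCL13}. We record its guarantee for an arbitrary number of blocks.

\begin{proposition}\label{prop:mom}
Suppose that every coordinate of $X$ has $p$-th absolute moment at most one. Let $\hat\mu$ be the coordinate-wise median of the $T$ block means. With probability at least $1-\delta$,
\[
\|\hat\mu-\mu\|_\infty\le50\,(T/n)^r(d/\delta)^{\frac2{pT}} .
\]
\end{proposition}

On the ball we use Algorithm~\ref{alg:probe}. Its last step is a median in the sense of \citet{LM19}. The truncation plays the role of the pruning step of \citet{CTBJ22}, with one random projection in place of the norm. Random projections were used to estimate per-sample gradient norms by \citet{Bu21}.

\begin{algorithm}[ht]
\caption{Truncation at Random Points}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Set $D=d+T\,(4\cdot10^4\,\delta^{-4/T})^{6/(p-1)}$ and $\zeta=D/(Tb)$.
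\FOR{$t=1,\dots,T$}
\STATE Draw $w^{(t)}\sim N(0,D^{-1}\mathrm{Id})$ and receive the losses $\ip{w^{(t)}}{X_i}$.
\STATE Set $\nu_i^{(t)}=1/b$ if $i\in I_t$ and $|\ip{w^{(t)}}{X_i}|\le\zeta^{-1/p}$. Set $\nu_i^{(t)}=0$ otherwise.
\STATE Receive $Y_t=\sum_i\nu_i^{(t)}X_i$.
\ENDFOR
\STATE Call $x\in\R^d$ \emph{central} if, for every unit vector $u$, more than $T/2$ indices $t$ satisfy $|\ip u{Y_t-x}|\le50\zeta^r$. Let $\hat\mu$ be the lexicographically first central point, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\E|\ip uX|^p\le1$ for every unit vector $u$. With probability at least $1-\delta$, Algorithm~\ref{alg:probe} satisfies
\[
\|\hat\mu-\mu\|\le100\Big(\frac{2D}n\Big)^r\le C\Big[\Big(\frac dn\Big)^r+\Big(\frac Tn\Big)^r\delta^{-\frac{24}{pT}}\Big],
\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{The Number of Passes}

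Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:passes}
For each $p\in(1,2]$ there is $A_0$ with the following property. Let $A\ge A_0$, $d\ge2$ and $\delta\le1/3$. The constant $C$ and the implicit constants below depend only on $p$ and $A$.
\begin{itemize}
\item[(a)] If $n\ge C\log(d/\delta)$, then the least $T\ge1$ with $\mathcal R_T(\Fs,\delta)\le A(\log(d/\delta)/n)^r$ is
\[
\Theta\big(\min\{d,\ \log(d/\delta)\}\big).
\]
\item[(b)] If $n\ge C(d+L)$, then the least $T\ge1$ with $\mathcal R_T(\Fb,\delta)\le A((d+L)/n)^r$ is
\[
\Theta\Big(\min\Big\{d,\ \Big\lceil\frac L{\log(2+d/L)}\Big\rceil\Big\}\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
As $d\to\infty$, a bounded number of passes never suffices on the simplex. On the ball it suffices exactly when $1/\delta$ is at most polynomial in $d$. The confidence level $\delta=e^{-d}$ costs only a constant factor in accuracy on the ball, but it requires order $d$ passes. That is as many as it takes to read every coordinate of every gradient.
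\end{remark}

\begin{remark}
For linear losses, a pass is one right and one left product with the data matrix. Our upper bounds are bounds on $\hat\mu-\mu$, and an accurate $\hat\mu$ gives a small excess risk. Theorem~\ref{thm:passes} therefore also determines the number of adaptive matrix--vector products needed to estimate the mean at these rates under \eqref{eq:moment}, in the $\ell_\infty$ and $\ell_2$ norms respectively. For $p=2$ these are the sub-Gaussian rates.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

\noindent\textbf{$L_2$ regression.}
Let $\mathcal F_{\mathrm{LS}}$ consist of the losses $f_w(z,y)=(y-\ip wz)^2$ with $\|w\|\le1$. The polynomial tails of Theorem~\ref{thm:ball} persist for this class.

\begin{proposition}\label{prop:ls}
If $1\le T\le d-1$ and $\delta\le4^{-14(T+1)}$, then
\[
\mathcal R_T(\mathcal F_{\mathrm{LS}},\delta)\ge\frac1{224}\min\Big\{1,\ \frac{T+1}{16n}\,\delta^{-\frac1{14(T+1)}}\Big\}^r .
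\]
This holds even if the Hessian of the risk is known to have condition number at most $3$.
\end{proposition}

\noindent\textbf{Sequential selection.}
One might hope to pay the factor $\log d$ only once, by identifying the outliers early and then proceeding at the speed of plain gradient descent. The following smooth, nonconvex problem rules this out in general.

Let $w=(w_{[1]},\dots,w_{[K]})$ range over a product of $K$ simplices in $\R^d$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. An observation is $x=(s,z,J)$ with $s\in\{1,\dots,K\}$, $z\in\R^d$ and $J\in\{1,\dots,d\}^K$. Its loss is
\begin{equation}\label{eq:chain}
f_w(x)=\ip{w_{[s]}}z\prod_{l<s}\chi\bigg(\frac{\ip{w_{[l]}}{e_{J_l}}}{\sqrt{1+\|w_{[l]}\|^2}}\bigg).
\end{equation}
The $s$-th selection problem becomes visible only when the earlier ones have been solved.

\begin{proposition}\label{prop:chain}
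For every $A\ge1$ there are $c,C>0$, depending only on $A$ and $p$, with the following property. If $d\ge C$, $1\le K\le d$ and $n\ge CK\log d$, then there is a family of laws, each satisfying \eqref{eq:moment} for the losses \eqref{eq:chain}, such that:
\begin{itemize}
\item[(a)] every loss-weighted method with at most $cK\log d$ passes has excess risk larger than $A(K\log d/n)^r$ with probability at least $5/8$, under some law in the family;
\item[(b)] $K$ iterations, each using one coordinate-wise median-of-means gradient, find an exact risk minimizer with probability at least $1-1/d$, under every law in the family. These iterations can be carried out with $O(K\log d)$ passes.
\end{itemize}
\end{proposition}

In this family the risk is minimized at one of the $d^K$ vertices. Hence $(K\log d/n)^r$ is again the rate that \citet{FLS23} prove for the Catoni minimizer over the vertices.

\section{Conclusions}\label{sec:conclusion}

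Weighting samples by their losses makes each iteration cheap, but no choice of weights gives the optimal excess risk at a dimension-free overhead. For linear losses on the simplex and on the ball, we determined the necessary number of passes up to constant factors. The lower bounds hold for all adaptive rules, so changing the influence function, the tuning or the step sizes does not avoid them.

The resource counted here is the number of weighted gradients formed. A sum over a small block counts as a full pass, and our results are not lower bounds on arithmetic operations. We have not determined the constants in the exponents $\Theta(1/T)$. We also do not know how the answer changes when exact per-sample gradient norms are available.

\appendix

\section{Proof of Results in Section~\ref{sec:hide}}

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
We combine the vertex argument behind Carath\'eodory's theorem with randomized rounding. Let $U'=U+\R\one$, so that $\dim U'\le k$. The polytope
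\[
\{x\in[0,H]^N:\ x-\one\perp U'\}
\]
contains $\one$. Let $x$ be a vertex that maximizes $\ip zx$. Then $\ip z{x-\one}\ge0$.

At most $k$ coordinates of $x$ lie strictly between $0$ and $H$. Otherwise some nonzero vector supported on these coordinates would be orthogonal to $U'$, and $x$ could be moved along it in both directions. Since $\sum_ix_i=N\le kH$, at most $k$ coordinates equal $H$. So $x$ has at most $2k$ nonzero coordinates.

Round the non-integer coordinates of $x$ independently to neighboring integers, so that the result $y$ has mean $x$. Zero coordinates stay zero, and $\E\ip z{y-\one}\ge0$. Because $P_U(x-\one)=0$,
\[
\E\|P_U(y-\one)\|^2=\E\|P_U(y-x)\|^2=\sum_i(P_U)_{ii}\operatorname{Var}(y_i)\le k/4 .
\]
Also $\E\|y-\one\|^2=\sum_i\E y_i^2-N\le HN\le kH^2$. The expression in the lemma therefore has mean at least $-k/8-k/2$, and some outcome of the rounding is at least this large.
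\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
We first compare $\Q_0$ with the law of $G=M+\Gamma+\Delta$ for a fixed matrix $\Delta$. Each answer is a list of scalar measurements $\ip GQ$, where $Q=ue_j^\top$ or $Q=e_iv^\top$. Orthonormalize these matrices in order, discarding those in the span of their predecessors. The transcript is then equivalent to a sequence
\[
s_j=\ip{G-M}{Q_j},\qquad j=1,\dots,\ell .
\]
Here the $Q_j$ are orthonormal, $Q_j$ is a function of $s_1,\dots,s_{j-1}$, and $\ell\le Nd$ is a stopping time.

By induction on $j$, given $s_1,\dots,s_{j-1}$, the projection of $\Gamma$ on the orthogonal complement of $Q_1,\dots,Q_{j-1}$ is standard Gaussian. The conditional law of $s_j$ is thus $N(0,1)$ under $\Q_0$, and $N(\ip\Delta{Q_j},1)$ after the shift. The likelihood ratio of the transcript is
\[
\prod_{j\le\ell}\exp\Big(s_j\ip\Delta{Q_j}-\tfrac12\ip\Delta{Q_j}^2\Big)=\exp\Big(\ip{\Pi(G-M)}\Delta-\tfrac12\|\Pi\Delta\|^2\Big),
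\]
where $\Pi$ is the projection on the span of the $Q_j$. Explicitly, $\Pi\Delta=P_U\Delta+(\mathrm{Id}-P_U)\Delta P_V$, and the two summands are orthogonal.

Now take $\Delta=(y-\one)a^\top$. Put $z=\Pi(G-M)a$, which is a function of the transcript. Then $\ip{\Pi(G-M)}\Delta=\ip z{y-\one}$ and
\[
\|\Pi\Delta\|^2\le\|P_U(y-\one)\|^2+\|y-\one\|^2\|P_Va\|^2 .
\]
Averaging over $y$, the likelihood ratio of $\Q_a$ to $\Q_0$ at any transcript with $\|P_Va\|\le1/H$ is at least
\[
\sum_y\Pp(\boldsymbol\xi=y)\exp\Big(\ip z{y-\one}-\frac12\|P_U(y-\one)\|^2-\frac1{2H^2}\|y-\one\|^2\Big).
\]
Keep only the term supplied by Lemma~\ref{lem:imitate}. For that $y$,
\[
\Pp(\boldsymbol\xi=y)\ge H^{-10k}(1-H^{-4})^{kH}\ge H^{-10k}(63/64)^k .
\]
Since $\frac{63}{64}e^{-5/8}>\frac12>\frac1H$, the likelihood ratio is at least $H^{-11k}$. Integrate over $E\cap\{\|P_Va\|\le1/H\}$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:lower}}\label{app:lower}

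We begin with two reductions that are used repeatedly.

\medskip\noindent\textit{Thinning.}
Given a random vector $\tilde X$ and an independent $B\sim\mathrm{Bernoulli}(\eta)$, put
\begin{equation}\label{eq:thin}
X=\tfrac12\eta^{-1/p}B\tilde X .
\end{equation}
If $\E\ip w{\tilde X}^2\le4$ for all $w\in\mathcal W$, then $X$ satisfies \eqref{eq:moment}. Excess risks for $X$ are those for $\tilde X$ multiplied by $\eta^r/2$.

Let $N=\sum_iB_i$. By \eqref{eq:eta} and Markov's inequality, $\Pp(N\le kH)\ge7/8$. Let $G$ be the matrix whose rows are the $\tilde X_i$ with $B_i=1$. Conditionally on the $B_i$ and on the seed, a method with $T$ passes is a query procedure for $G$ with $T$ right and $T$ left queries.

\medskip\noindent\textit{Two-point comparison.}
Let $\Pp_0$ and $\Pp_a$ correspond to
\begin{equation}\label{eq:pair}
\tilde X=\mu_0+g\qquad\text{and}\qquad\tilde X=\mu_0+g+(\xi-1)a,
\end{equation}
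where $\|\mu_0\|\le1/2$ and $\|a\|=1$. For $\|w\|\le1$, both satisfy $\E\ip w{\tilde X}^2\le1+(\frac12+\sigma)^2\le4$. Write $\mathcal E_0(w)$ and $\mathcal E_a(w)$ for the excess risks after thinning.

Suppose that $\mathcal E_0+\mathcal E_a>2\epsilon$ on $\mathcal W$, and that a method with $T\le k-1$ passes has $\Pp_0(\mathcal E_0(\tilde w)>\epsilon)\le3/8$. Then the event $E=\{\mathcal E_0(\tilde w)\le\epsilon,\ N\le kH\}$ has $\Pp_0(E)\ge1/2$. Applying Theorem~\ref{thm:hide} conditionally on the $B_i$ and the seed gives
\begin{equation}\label{eq:two}
\Pp_a(\mathcal E_a(\tilde w)>\epsilon)\ge\Pp_a(E)\ge H^{-11k}\,\Pp_0\big(E\cap\{\|P_Va\|\le1/H\}\big).
\end{equation}

For the bound at constant confidence we need one more lemma. We say that $\tilde X\in\R^d$ is \emph{planted at $j$} if its $j$-th coordinate is $g_j-1$ and its other coordinates are $g_l-\xi_l$. The $\xi_l$ are independent copies of $\xi$, independent of $g$.

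\begin{lemma}\label{lem:planted}
Let $d\ge H^{14k}$ and $N\le kH$. Let $J$ be uniform on $\{1,\dots,d\}$, and given $J$, let the $N$ rows of $G$ be independent and planted at $J$. Every query procedure with at most $k-1$ left and $k$ right queries satisfies $\Pp(\|P_Ve_J\|>1/H)\le1/16$.
\end{lemma}

\begin{proof}
Let $\Q^{(j)}$ be the law of $G$ given $J=j$. Let $\Q^{\varnothing}$ be the law under which all entries of $G$ are independent copies of $g_1-\xi$. Put $E_j=\{\|P_Ve_j\|>1/H\}$.

Fix $j$, and halt the procedure just before the first right query that would make $\|P_Ve_j\|$ exceed $1/H$. Such a halt occurs exactly on $E_j$. Hence $E_j$ is determined by the transcript of the halted procedure, whose right queries always satisfy $\|P_Ve_j\|\le1/H$.

Condition on the outliers in all columns other than $j$. Let $M$ have $j$-th column $-\one$, and let its other columns be the negatives of these outliers. With $a=-e_j$, the laws $\Q_0$ and $\Q_a$ of Theorem~\ref{thm:hide} are the conditional versions of $\Q^{(j)}$ and $\Q^{\varnothing}$. Applying the theorem to the halted procedure and removing the conditioning gives
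\[
\Q^{(j)}(E_j)\le H^{11k}\,\Q^{\varnothing}(E_j).
\]
For the original procedure, $\sum_j\|P_Ve_j\|^2=\dim V\le k$. So at most $kH^2\le H^{2k}$ of the events $E_j$ occur together. Therefore
\[
\frac1d\sum_j\Q^{(j)}(E_j)\le\frac{H^{13k}}d\le H^{-k}\le\frac1{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
(a) Let $\tilde X$ be planted at a uniformly random $J$, and apply \eqref{eq:thin}. Every coordinate of $\tilde X$ has second moment at most $2$, so \eqref{eq:moment} holds. The excess risk of $w$ is $\frac12\eta^r\kappa(1-w_J)$.

Treat the output $\tilde w$ as one more right query. Since $\|\tilde w\|\le1$, the inequality $\tilde w_J>1/4$ implies $\|P_Ve_J\|>1/H$. By Lemma~\ref{lem:planted}, this has probability at most $\frac18+\frac1{16}$. Thus, for some value of $J$, the excess risk is at least $\frac38\kappa\eta^r>\eta^r/3$ with probability at least $\frac{13}{16}>\frac34$.

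(b) In \eqref{eq:pair} take $\mu_0=-e_1/2$ and $a=e_j$ with $j\ge2$. Before thinning, the two excess risks are
\[
\tfrac12(1-w_1)\qquad\text{and}\qquad\kappa(1-w_j)-\tfrac12w_1\ge(\kappa-\tfrac12)w_1 .
\]
Their sum is at least $\kappa-\frac12>\frac25$. Hence $\mathcal E_0+\mathcal E_a>2\epsilon$ for $\epsilon=\eta^r/10$.

Suppose that a method has accuracy $\epsilon$ with probability at least $1-\delta$ under $\Pp_0$. At most $TH^2\le(d-1)/2$ indices $j$ satisfy $\|P_Ve_j\|>1/H$. Averaging \eqref{eq:two} over $j=2,\dots,d$ shows that the method fails under some $\Pp_{e_j}$ with probability at least $H^{-11k}/4>\delta$.

The final assertion is (a) with $k=T+1$ and $H=\lfloor d^{1/(14k)}\rfloor\ge d^{1/(14k)}/2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:norm}]
For a planted vector, $\|\tilde X\|^2$ has variance at most $30d$. Its mean is at least $d$ and does not depend on $J$. There are at most $kH\le d^{1/14}$ rows on $\{N\le kH\}$. By Chebyshev's inequality, all their squared norms are within $d^{3/4}$ of the mean, except with probability at most $30d^{-3/7}<1/16$. Outside this event, one fixed number is a valid report for every nonzero gradient. The reports then reveal only the $B_i$, on which we have already conditioned. The failure probability in (a) still exceeds $3/4$.
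\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $k=T+1\le d$ and $H=\lfloor\delta^{-1/(14k)}\rfloor\ge4$. Identify $\R^k$ with the span of $e_1,\dots,e_k$. Let $\mathcal N$ be a maximal $1/H$-separated subset of the half-sphere $\{a\in\R^k:\|a\|=1,\ a_1\le0\}$. A volume comparison gives $|\mathcal N|\le(1+2H)^k\le H^{2k}$. Since $\dim V\le k-1$, the half-sphere contains a vector orthogonal to $V$. Consequently,
\begin{equation}\label{eq:net}
\text{for every transcript, some }a\in\mathcal N\text{ satisfies }\|P_Va\|\le1/H .
\end{equation}

In \eqref{eq:pair} take $\mu_0=-\kappa e_1/2$ and $a\in\mathcal N$. The two means are $-\kappa e_1/2$ and $-\kappa(e_1/2+a)$. Before thinning, the sum of the excess risks of any $w$ in the ball is
\[
\kappa\Big(\tfrac12+\|\tfrac12e_1+a\|-\ip w{e_1+a}\Big)\ge\kappa\Big(\tfrac12+\sqrt{\tfrac54+a_1}-\sqrt{2+2a_1}\Big).
\]
The right side decreases in $a_1\in[-1,0]$, and at $a_1=0$ it exceeds $\frac{63}{64}\cdot0.2038>\frac15$. Hence $\mathcal E_0+\mathcal E_a>2\epsilon$ for $\epsilon=\eta^r/20$.

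Suppose that a method has accuracy $\epsilon$ with probability at least $1-\delta$ under $\Pp_0$. Sum \eqref{eq:two} over $\mathcal N$ and use \eqref{eq:net}. The method fails under some $\Pp_a$ with probability at least
\[
\frac{H^{-11k}}{2|\mathcal N|}\ge\frac{H^{-13k}}2>H^{-14k}\ge\delta .
\]
So $\mathcal R_T(\Fb,\delta)\ge\eta^r/20$. Finally, $H\ge\delta^{-1/(14k)}/2$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:upper}}

We use the inequality of \citet{vBE65}: independent centered real random variables satisfy $\E|\sum_iW_i|^p\le2\sum_i\E|W_i|^p$ for $1\le p\le2$. For i.i.d.\ variables that need not be centered, it gives
\begin{equation}\label{eq:vbe}
\E\Big|\sum_{i\le b}(W_i-\E W_i)\Big|^p\le8b\,\E|W_1|^p .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Put $\epsilon=32^{1/p}b^{-r}(d/\delta)^{2/(pT)}$. By \eqref{eq:vbe}, a given coordinate of a given block mean deviates by more than $\epsilon$ with probability at most $\rho=\frac14(\delta/d)^{2/T}$. The median can deviate by more than $\epsilon$ only if at least $T/2$ blocks do. This has probability at most $2^T\rho^{T/2}=\delta/d$. Take a union bound over the coordinates, and use $b\ge n/(2T)$ and $r\le1/2$.
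\end{proof}

The next lemma describes one pass of Algorithm~\ref{alg:probe}, after the data have been divided by the truncation level.

\begin{lemma}\label{lem:onepass}
Let $X_1,\dots,X_b$ be i.i.d.\ copies of $X\in\R^d$, with $\E|\ip uX|^p\le\zeta$ for every unit vector $u$. Put $\lambda=b\zeta$, and suppose that $1\le\lambda\le D$ and $d\le D$. Let $v\sim N(0,D^{-1}\mathrm{Id})$ be independent of the sample, let $h(x)$ be the indicator of $|\ip vx|\le1$, and set
\[
S=\sum_{i\le b}X_ih(X_i)-b\,\E X .
\]
For each fixed unit vector $u$, with probability at least $1-29\lambda^{-(p-1)/6}$,
\[
|\ip uS|\le3\lambda\qquad\text{and}\qquad\|S\|\le5\sqrt{\lambda D}.
\]
\end{lemma}

\begin{proof}
For fixed $x$ we have $\E|\ip vx|^p\ge\frac2\pi\|x\|^pD^{-p/2}$, and $\E\|v\|^p\le1$. Hence, as in Lemma 4.1 of \citet{CTBJ22},
\begin{equation}\label{eq:strong}
\E\|X\|^p\le2\zeta D^{p/2}.
\end{equation}

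\noindent\textit{Step 1: the bias and the direction $u$.}
Chebyshev's inequality for $\|v\|^2$ gives $\Pp(\|v\|>2)\le1/D\le1/\lambda$. If $\|v\|\le2$, then $\Pp(h(X)=0\mid v)\le4\zeta$. H\"older's inequality in each direction then yields
\[
b\,\big\|\E[Xh(X)\mid v]-\E X\big\|\le b\,\zeta^{1/p}(4\zeta)^r\le2\lambda\le2\sqrt{\lambda D}.
\]
Let $\bar S=S-\E[S\mid v]$. By \eqref{eq:vbe}, applied conditionally on $v$, we have $\Pp(|\ip u{\bar S}|>\lambda)\le8\lambda^{1-p}$.

It remains to show that $\|\bar S\|\le3\sqrt{\lambda D}$ with the required probability. Put $\theta=\lambda^{1/6}$ and $\tau=\theta\sqrt D$. Write $\bar S=\bar S_>+\bar S_\le$, where the two conditionally centered sums collect the terms with $\|X_i\|>\tau$ and with $\|X_i\|\le\tau$.

\medskip\noindent\textit{Step 2: long vectors.}
For fixed $x$, the bound on the Gaussian density gives $\E h(x)\le\min\{1,\sqrt D/\|x\|\}$. Together with \eqref{eq:strong},
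\[
\E\|\bar S_>\|^2\le b\sqrt D\,\E\big[\|X\|;\ \|X\|>\tau\big]\le b\sqrt D\,\tau^{1-p}\,\E\|X\|^p\le2\lambda D\,\theta^{1-p}.
\]
Thus $\Pp(\|\bar S_>\|>\sqrt{\lambda D})\le2\lambda^{-(p-1)/6}$.

\medskip\noindent\textit{Step 3: the second moment of the short vectors.}
Let $W=Xh(X)$ if $\|X\|\le\tau$, and $W=0$ otherwise. Put $s(v)=\E[\|W\|^2\mid v]$. Since $\min\{1,t\}\le t^{2-p}$, we have
\[
\E s(v)\le D^{1-p/2}\,\E\|X\|^p\le2\zeta D .
\]
Let $X'$ be an independent copy of $X$. Using $\E|\ip X{X'}|^p\le\zeta\,\E\|X'\|^p$, we get
\begin{equation}\label{eq:q}
q:=\E\big[\ip X{X'}^2;\ \|X\|,\|X'\|\le\tau\big]\le\tau^{4-2p}\cdot2\zeta^2D^{p/2}\le2\zeta^2D^2\theta^2D^{-1/2}\le2\zeta^2D^2\lambda^{-1/6}.
\end{equation}
For fixed nonzero $x$ and $x'$, the indicators $h(x)$ and $h(x')$ are even functions of two Gaussian variables with correlation $\varrho=\ip x{x'}/(\|x\|\|x'\|)$. Their Hermite expansions have no linear term, so their covariance is at most $\varrho^2$. Multiplying by $\|x\|^2\|x'\|^2$ and integrating over $\|x\|,\|x'\|\le\tau$ gives $\operatorname{Var}s(v)\le q$. Hence $\Pp(s(v)>3\zeta D)\le2\lambda^{-1/6}$.

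\medskip\noindent\textit{Step 4: the sum of the short vectors.}
Condition on a value of $v$ with $s(v)\le3\zeta D$. Let $\bar W=W-\E W$, and let $\bar W'$ be an independent copy. Then $\E\|\bar S_\le\|^2\le3\lambda D$, and expanding the square gives
\[
\operatorname{Var}\|\bar S_\le\|^2=b\operatorname{Var}\|\bar W\|^2+2b(b-1)\,\E\ip{\bar W}{\bar W'}^2 .
\]
Since $\|\bar W\|\le2\tau$, we have $\operatorname{Var}\|\bar W\|^2\le4\tau^2s(v)$. Since $0\preceq\operatorname{Cov}W\preceq\E WW^\top$, we have
\[
\E\ip{\bar W}{\bar W'}^2=\|\operatorname{Cov}W\|^2\le\|\E WW^\top\|^2\le q .
\]
By \eqref{eq:q}, the variance is at most $12\theta^2\lambda D^2+4\lambda^{11/6}D^2\le16(\lambda D)^2\lambda^{-1/6}$. So $\|\bar S_\le\|\le2\sqrt{\lambda D}$, except with conditional probability at most $16\lambda^{-1/6}$.

The five exceptional probabilities add up to at most $(1+8+2+2+16)\lambda^{-(p-1)/6}$.
\end{proof}

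\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vectors $R_t=Y_t-\mu$ are independent. Apply Lemma~\ref{lem:onepass} to $\zeta^{1/p}X$, with $\lambda=D/T$, and put $\epsilon=5\zeta^r$. For each fixed unit vector $u$,
\begin{equation}\label{eq:good}
\Pp\big(|\ip u{R_t}|>\epsilon\ \text{ or }\ \|R_t\|>\epsilon\sqrt T\big)\le\rho:=29\lambda^{-(p-1)/6}\le6^{-4}\delta^{4/T}.
\end{equation}

If $\mu$ is not central, then there are a set $\mathcal T\subset\{1,\dots,T\}$ with $|\mathcal T|\ge T/2$ and signs $(\varsigma_t)_{t\in\mathcal T}$ such that
\begin{equation}\label{eq:margin}
\text{some unit vector }u\text{ satisfies }\varsigma_t\ip u{R_t}>10\epsilon\text{ for all }t\in\mathcal T .
\end{equation}
There are at most $3^T$ choices of the set and the signs. Fix one. We bound the probability of \eqref{eq:margin} by adapting the perceptron argument of \citet{Nov62}.

Start with $x=0$ and go through $\mathcal T$ in increasing order. Accept $t$ if $|\ip x{R_t}|\le\epsilon\|x\|$ and $\|R_t\|\le\epsilon\sqrt T$, and in that case replace $x$ by $x+\varsigma_tR_t$. The current $x$ depends only on earlier vectors. By \eqref{eq:good}, each index is rejected with conditional probability at most $\rho$.

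Let $\beta$ be the largest value taken by $\|x\|$. Each acceptance increases $\|x\|^2$ by at most $2\epsilon\beta+\epsilon^2T$. Therefore $\beta^2\le2T\epsilon\beta+T^2\epsilon^2$, and so $\beta\le(1+\sqrt2)T\epsilon$. Under \eqref{eq:margin}, $j$ acceptances give $\|x\|\ge\ip ux\ge10\epsilon j$. Hence $j<T/4$, and more than $T/4$ indices are rejected. This has probability at most $2^T\rho^{T/4}$.

It follows that $\mu$ is central with probability at least $1-6^T\rho^{T/4}\ge1-\delta$. On this event the central points form a nonempty compact set, and $\hat\mu$ is one of them. For each unit vector $u$, the majorities associated with $\mu$ and $\hat\mu$ share an index, so $|\ip u{\hat\mu-\mu}|\le100\zeta^r$. Finally, $\zeta\le2D/n$ and $D^r\le d^r+(4\cdot10^4)^6\,T^r\delta^{-24/(pT)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
\textit{Upper bounds.}
For (a), use Proposition~\ref{prop:mom} with $T=\lceil\log(d/\delta)\rceil$. For (b), use Theorem~\ref{thm:upper} with
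\[
T=\Big\lceil\frac{24}{p-1}\cdot\frac L{\log(2+d/L)}\Big\rceil .
\]
Then $\delta^{-24/((p-1)T)}\le2+d/L$. Since $L\ge1$, we also have $T=O(L)$, and hence $D=O(d+L)$. In both cases $T\le n$ if $C$ is large. Alternatively, $d$ passes reveal the sample, after which either method can be simulated. This fixes $A_0$.

\medskip\noindent\textit{Lower bound in (a).}
Put $\Lambda=\max\{\log d,L\}\ge\frac12\log(d/\delta)$. Let $H\ge4$ be a large integer depending on $A$ and $p$, and let $k=\lfloor\Lambda/(14\log H)\rfloor$. Suppose that $1\le T\le k-1$ and $d>2TH^2$. Then $k\ge\Lambda/(28\log H)$, and one of the two parts of Theorem~\ref{thm:simplex} applies. It gives
\[
\mathcal R_T(\Fs,\delta)\ge\frac1{10}\min\Big\{1,\ \frac H{448\log H}\cdot\frac{\log(d/\delta)}n\Big\}^r .
\]
This exceeds the target when $H$ and $C$ are large. So every $T$ that meets the target satisfies $T\ge\min\{k,d/(2H^2)\}$. Together with $T\ge1$, this proves the claim.

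\medskip\noindent\textit{Lower bound in (b).}
Suppose that some $T$ with $1\le T<d$ meets the target, and put $x=L/(T+1)$. It suffices to show that $x=O(\log(2+d/L))$. This is clear if $x<14\log4$. Otherwise Theorem~\ref{thm:ball} applies. For large $C$ the target is below $1/20$, so the minimum in that theorem is its second argument. Rearranging gives
\[
e^{x/14}\le16(20A)^{1/r}\,\frac{d+L}{T+1}=16(20A)^{1/r}\,x\,(1+d/L).
\]
Since $x\le28e^{x/28}$, we obtain $e^{x/28}=O(1+d/L)$, as required.
\end{proof}

\section{Proof of Results in Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Choose $k$, $H$, $\eta$ and $\mathcal N$ as in the proof of Theorem~\ref{thm:ball}. Let $\tilde X$ be as in \eqref{eq:pair} with $\mu_0=0$, and set
\[
(Z,Y)=\tfrac14\eta^{-1/(2p)}B\,(\tilde X,-1).
\]
The loss equals $\frac1{16}\eta^{-1/p}B(1+\ip w{\tilde X})^2$. By \eqref{eq:kappa}, the $L_4$ norm of $1+\ip w{\tilde X}$ is at most $1+3^{1/4}+2^{1/4}<4$ for $\|w\|\le1$. So \eqref{eq:moment} holds.

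Given the $B_i$, the right query $Gw$ determines all residuals at $w$, and one left query then gives any weighted gradient. The derivation of \eqref{eq:two} therefore applies unchanged.

Put $t=\ip wa$. Up to the factor $\eta^r/16$, the risks under $\Pp_0$ and $\Pp_a$ are
\[
1+\|w\|^2\qquad\text{and}\qquad1+\|w\|^2-2\kappa t+\sigma^2t^2 .
\]
Their Hessians have condition numbers $1$ and $1+\sigma^2\le3$. Their minima over the ball are $1$ and $1-\kappa^2/(1+\sigma^2)$. Since $\|w\|^2\ge t^2$, the sum of the two excess risks is at least
\[
(2+\sigma^2)t^2-2\kappa t+\frac{\kappa^2}{1+\sigma^2}\ge\frac{\kappa^2}{(1+\sigma^2)(2+\sigma^2)}>\frac17 .
\]
Thus $\mathcal E_0+\mathcal E_a>2\epsilon$ for $\epsilon=\eta^r/224$. The last paragraph of the proof of Theorem~\ref{thm:ball} completes the argument.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $H\ge4$ be a large integer depending on $A$ and $p$. Put $k=\lfloor\log d/(14\log H)\rfloor$ and, in this proof, $\eta=KkH/(8n)$. For large $C$ we have $k\ge2$ and
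\begin{equation}\label{eq:etachain}
\frac H{224\log H}\cdot\frac{K\log d}n\le\eta\le1 .
\end{equation}
The family is indexed by $J\in\{1,\dots,d\}^K$. Under the law indexed by $J$, the third component of every observation equals $J$, and the stage $s$ is uniform. Given $s$, the vector $z$ is the thinning \eqref{eq:thin} of a vector planted at $J_s$. Condition \eqref{eq:moment} holds because $|f_w(x)|\le|\ip{w_{[s]}}z|$.

Write $\chi_l(w)$ for the $l$-th factor in \eqref{eq:chain}. Call gate $l$ \emph{open} at $w$ if the argument of $\chi$ in this factor exceeds $1/4$. At a closed gate, both $\chi_l$ and its gradient vanish. On $\mathcal W$ the risk is
\[
m_w=-\frac{\eta^r}{2K}\sum_{s=1}^K\big(1-\kappa+\kappa\ip{w_{[s]}}{e_{J_s}}\big)\prod_{l<s}\chi_l(w).
\]
Each summand lies in $[0,1]$, and all of them equal one at $w=(e_{J_1},\dots,e_{J_K})$.

Let $K'=\lceil K/2\rceil$, and suppose that a gate $l\le K'$ is closed at $w\in\mathcal W$. Then the summands with $s>l$ vanish. Moreover $\ip{w_{[l]}}{e_{J_l}}\le\sqrt2/4$, so the $l$-th summand is less than $1/2$. Hence
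\begin{equation}\label{eq:closed}
m_w-m^*>\frac{\eta^r}{2K}\Big(K-K'+\frac12\Big)\ge\frac{\eta^r}4 .
\end{equation}

(a) Draw $J$ uniformly, and write $w^{(T+1)}=\tilde w$. Set $t_0=1$. Let $t_s$ be the first $t\le T+1$ such that gates $1,\dots,s$ are all open at $w^{(t)}$, with $t_s=\infty$ if there is none. Call stage $s$ \emph{fast} if $t_s<\infty$ and $t_s-t_{s-1}\le k-1$. We claim that each stage is fast with probability at most $3/16$.

Condition on the seed, on the stages and Bernoulli variables of all observations, and on $J_l$ and the data of stage $l$ for all $l<s$. Then $J_s$ is still uniform. Let $G$ be the matrix of the planted vectors that are kept in stage $s$. Its number of rows has unconditional mean $kH/8$, so it exceeds $kH$ with probability at most $1/8$.

Before pass $t_{s-1}$, the observations of stages $s,\dots,K$ have zero loss and zero gradient. The conditioning therefore determines $t_{s-1}$ and the history before it. In a pass $t$ with $t_{s-1}\le t<t_s$, the observations of stages after $s$ still contribute zero. The contribution of stage $s$ is computed from the right query $Gw^{(t)}_{[s]}$ and one left query, without knowledge of $J_s$.

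If $t_{s-1}<\infty$, consider the following query procedure for $G$. It simulates $k-1$ passes starting from $t_{s-1}$, or all remaining passes if there are fewer, and treats the stages after $s$ as contributing zero. It then makes a right query at block $s$ of the next point. The simulation agrees with the true run up to and including the choice of $w^{(t_s)}$. If stage $s$ is fast, one of its right queries $v$ has $\ip v{e_{J_s}}>\|v\|/4$, and so $\|P_Ve_{J_s}\|>1/H$. Lemma~\ref{lem:planted} now gives the claim.

Let $T<Kk/4$. If $t_{K'}<\infty$, then $\sum_{s\le K'}(t_s-t_{s-1})\le T<K'k/2$, so more than half of the first $K'$ stages are fast. By Markov's inequality this has probability at most $3/8$. Otherwise \eqref{eq:closed} applies to $\tilde w$. By \eqref{eq:etachain}, $\eta^r/4\ge A(K\log d/n)^r$ when $H$ is large. Since $k\ge\log d/(28\log H)$, part (a) holds for some value of $J$, with $c=1/(113\log H)$.

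(b) Consider the point with $w_{[l]}=e_{J_l}$ for $l<s$ and $w_{[l]}=0$ for $l\ge s$. There, block $s$ of the gradient equals $z$ for an observation of stage $s$, and zero for any other observation. Its coordinates have $p$-th absolute moment at most $1/K$. The mean of coordinate $J_s$ is smaller than every other mean by $\kappa\eta^r/(2K)$.

Apply Proposition~\ref{prop:mom} with $\delta=d^{-2}$ and $\lceil3\log d\rceil$ blocks. It estimates all these means with error
\[
O\big(K^{-1/p}(\log d/n)^r\big)=O\big(K^{-1}(K\log d/n)^r\big).
\]
By \eqref{eq:etachain}, this is less than half of the gap when $H$ is large. Selecting the smallest estimated coordinate then identifies $J_s$. Doing so for $s=1,\dots,K$ recovers $J$ with probability at least $1-K/d^2\ge1-1/d$, and uses $K\lceil3\log d\rceil$ passes.
\end{proof}

\end{document}
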